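\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eP}{\varepsilon_{\mathrm{P}}}
\begin{document}

\title{A M\"untz criterion for dimension-free recoverability from quasi-entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Several refinements of data processing show that a channel which nearly preserves Holevo's just-as-good fidelity, or a related quasi-entropy, can be approximately reversed. This paper determines which of Petz's quasi-entropies give such a guarantee uniformly over all faithful states in all finite dimensions. If $\mu$ is the measure on $[0,1]$ that represents the underlying operator convex function, then the necessary and sufficient condition is $\sum_{s\in\supp\mu}\sqrt{s(1-s)}=\infty$. For every symmetric quasi-entropy, and for states satisfying $\sigma/M\leq\rho\leq M\sigma$ with $M\geq2$, I also find the worst-case error of the Petz recovery channel up to absolute constants. It is the value of a weighted approximation problem for the square root, with poles prescribed by $\mu$. On this class of states, the best remainder term for Holevo's fidelity is cubic with prefactor $M^{-1/2}$, while some other quasi-entropies give only a logarithmic guarantee. For bounded quasi-entropies, the appendix removes the symmetry and domination assumptions and determines the worst-case error of the best recovery channel up to fixed powers.
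\end{abstract}

\section{Introduction}

In 1972, Holevo compared the trace distance of two quantum states with the quantity $F_H(\rho,\sigma)\equiv[\Tr\{\sqrt\rho\sqrt\sigma\}]^2$, now called his just-as-good fidelity \cite{Holevo}. Petz later placed it in the family of quasi-entropies \cite{P86}. For positive definite density operators with spectral decompositions $\rho=\sum_r rP_r$ and $\sigma=\sum_q q\Pi_q$, these are
\begin{equation}
Q_f(\rho\Vert\sigma)\equiv\sum_{r,q}q\,f(r/q)\Tr\{P_r\Pi_q\},
\end{equation}
where $f$ is operator convex on $(0,\infty)$. The function $-\sqrt x$ gives $-\sqrt{F_H}$, and $x\ln x$ gives the relative entropy. Data processing says that the loss
\begin{equation}
\cL_f\equiv Q_f(\rho\Vert\sigma)-Q_f(\cN(\rho)\Vert\cN(\sigma))
\end{equation}
is non-negative for every quantum channel $\cN$. For the two functions just mentioned, the loss vanishes precisely when $\rho$ is restored by the Petz recovery channel \cite{P88}
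\begin{equation}
\cP(\cdot)\equiv\sigma^{1/2}\cN^\dag\big[\cN(\sigma)^{-1/2}(\cdot)\cN(\sigma)^{-1/2}\big]\sigma^{1/2}.
\end{equation}

Which other functions detect reversibility? Every operator convex $f$ on $(0,\infty)$ has a representation \cite{LR99}
\begin{equation}
f(x)=f(1)+f'(1)(x-1)+\int_{[0,1]}d\mu(s)\,\frac{(x-1)^2}{(1-s)x+s},
\label{eq:rep}
\end{equation}
with $\mu$ a finite positive measure, and the known answers are phrased in terms of $\mu$. Hiai, Mosonyi, Petz, and B\'eny showed that zero loss implies reversibility when the support of $\mu$ has sufficiently many points compared with the dimensions \cite{HMPB}. Jen\v{c}ov\'a showed that one point is not enough \cite{J12}. See \cite{Hiai} for the theory in von Neumann algebras.

Less is known when the loss is small but positive. For the relative entropy there are recovery bounds with no dependence on the states or the dimension \cite{FR,JRSWW}. Carlen and Vershynina introduced a resolvent method \cite{CV17}, which Wilde used to prove that
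\begin{equation}
\sqrt{F_H}(\cN(\rho),\cN(\sigma))-\sqrt{F_H}(\rho,\sigma)\geq\frac{\pi^2}{432}\lambda_{\min}(\sigma)\,\Vert\cP(\cN(\rho))-\rho\Vert_1^3
\label{eq:wilde}
\end{equation}
\cite{W18}. His main lemma allows an arbitrary representing measure, but it estimates a function of the relative modular operator that is tied to $f$, and recovery follows when that function is the square root. The recovery bounds of \cite{CV18,GW} apply to measures that locally dominate Lebesgue measure throughout $(0,1)$, and they involve small eigenvalues or $\Tr\{\rho^2\sigma^{-1}\}$. More recently, Yang obtained square-root bounds for the relative entropy with prefactors that depend mildly on the spectra \cite{Yang}, and Capel and Costa Rico obtained H\"older bounds for another family of divergences under lower bounds on the eigenvalues \cite{CCR}.

The first result of this paper is a necessary and sufficient condition on $\mu$. Denote the errors of the Petz channel and of the best recovery channel by
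\begin{equation}
\eP\equiv\Vert\cP(\cN(\rho))-\rho\Vert_1,\qquad
\varepsilon\equiv\min_{\cR}\max_{\zeta\in\{\rho,\sigma\}}\Vert\cR(\cN(\zeta))-\zeta\Vert_1,
\end{equation}
and their worst cases by
\begin{equation}
R_f(\delta)\equiv\sup\{\varepsilon:\cL_f\leq\delta\},\qquad
P_f(\delta,M)\equiv\sup\{\eP:\cL_f\leq\delta,\ \sigma/M\leq\rho\leq M\sigma\}.
\end{equation}
Both suprema run over all finite dimensions, all positive definite density operators, and all channels.

\begin{theorem}
\label{thm:muntz}
For an operator convex $f$ on $(0,\infty)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $R_f(\delta)\to0$ as $\delta\to0$.
\item[(b)] $P_f(\delta,M)\to0$ as $\delta\to0$ for one, or equivalently for every, $M\geq2$.
\item[(c)] $\sum_{s\in\supp\mu}\sqrt{s(1-s)}=\infty$.
\end{enumerate}
If (c) fails, then there is $c_f>0$ such that, for every $\delta>0$, some pair with $\sigma/2\leq\rho\leq2\sigma$ has $\cL_f\leq\delta$ and $\varepsilon\geq c_f$ under the partial trace over a single qubit.
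\end{theorem}

Condition (c) is the Blaschke condition that also underlies the M\"untz approximation theorem \cite{BE}. It holds whenever the support accumulates inside $(0,1)$. For a borderline example, take $f(x)=-\sum_{k\geq1}x/(x+k^p)$ with $p>1$. By \cite{HMPB}, each of these functions detects exact reversibility in every finite dimension. By Theorem~\ref{thm:muntz}, the detection is stable uniformly in the dimension if and only if $p\leq2$.

The second result identifies the rate. Put
\begin{equation}
k_s(x)\equiv\frac{x-1}{(1-s)x+s},\qquad y(x)\equiv\max\{x,1/x\},\qquad w_M\equiv\sqrt{y+y^2/M},
\end{equation}
and consider the following problem about functions of one real variable:
\begin{equation}
A_\mu(\delta,M)\equiv\inf_{a,\psi}\left\{\sqrt\delta\,\Vert\psi\Vert_{L^2(\mu)}+\sup_{x>0}\frac{\big|\sqrt x-a-\int d\mu(s)\,\psi(s)k_s(x)\big|}{w_M(x)}\right\}.
\label{eq:A}
\end{equation}
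Here $a\in\mathbb R$ and $\psi\in L^2(\mu)$ is real. Let $\bar\mu$ be the average of $\mu$ and its image under $s\mapsto1-s$. Call $f$ \emph{symmetric} if $\mu=\bar\mu$. In that case $Q_f(\rho\Vert\sigma)=Q_f(\sigma\Vert\rho)$, as for Holevo's fidelity.

\begin{theorem}
\label{thm:sharp}
For every operator convex $f$ on $(0,\infty)$, every $\delta>0$, and every $M\geq2$,
\begin{equation}
10^{-5}A_{\bar\mu}(\delta,M)\leq P_f(\delta,M)\leq23\,A_\mu(\delta,M).
\label{eq:sharp}
\end{equation}
In particular, for symmetric $f$ the two bounds agree up to an absolute constant.
\end{theorem}

The bounds also agree in the following cases, which need not be symmetric. The symbol $\asymp$ means equality up to factors that depend only on $f$.

\begin{corollary}
\label{cor:rates}
Let $M\geq2$.
\begin{enumerate}
\item[(i)] If $f(x)=-x^\alpha$ with $\alpha\in[1/2,1)$, then $P_f(\delta,M)\asymp\min\{1,(M^{1-\alpha}\delta)^{1/(4-2\alpha)}\}$ for $\delta>0$.
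\item[(ii)] Suppose that $\supp\mu\subset(0,1)$ and that $\mu$ dominates a positive multiple of Lebesgue measure on some interval, as for $f(x)=\ln\frac{x+2}{x+1}$. Then $P_f(\delta,M)\asymp\min\{1,\sqrt M/\ln(1/\delta)\}$ for $0<\delta\leq1/2$.
\end{enumerate}
\end{corollary}

At $\alpha=1/2$, part (i) gives an absolute constant $c>0$ such that, whenever $\sigma/M\leq\rho\leq M\sigma$,
\begin{equation}
\cL_H\equiv\sqrt{F_H}(\cN(\rho),\cN(\sigma))-\sqrt{F_H}(\rho,\sigma)\geq\frac{c}{\sqrt M}\,\eP^3.
\label{eq:cubic}
\end{equation}
It also shows that neither the exponent $3$ nor the power of $M$ can be improved. Thus the cube in \eqref{eq:wilde} is the correct exponent when the constant may depend only on $M$.

The upper bounds use the resolvent identity behind \cite{CV17,W18}, with an arbitrary approximation of the square root in place of a truncated integral. The main new step is the converse. Duality turns a failure of approximation into a signed measure, and I turn that measure into two fermionic states for which discarding one mode causes little loss and a large Petz error. The realization of a pair of quadratic forms by a quasi-free state is a device familiar from operator space theory \cite{PS}. The approximation fact behind (c) is a version of Achieser's theorem on rational functions with prescribed poles \cite{Achieser}, and a proof of the form needed here is included.

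Section~\ref{sec:back} fixes notation. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two halves of Theorem~\ref{thm:sharp}. Section~\ref{sec:rates} computes the rates, and Section~\ref{sec:muntz} proves Theorem~\ref{thm:muntz}. The appendix bounds $R_f$ from both sides for bounded quasi-entropies.

\section{Background and Notation}
\label{sec:back}

Outside the appendix, $\rho$ and $\sigma$ are positive definite density operators on a finite-dimensional system $S$. Write $\rho'=\cN(\rho)$ and $\sigma'=\cN(\sigma)$. These have the same support, which we take as the output system $S'$. Let $V:S\to S'E$ be a Stinespring isometry for $\cN$. Identity operators on $E$ are suppressed.

For a real function $\phi$ on $(0,\infty)$, define $X_\phi\equiv\sum_{r,q}\phi(r/q)P_r\Pi_q$, and define $X'_\phi$ from $\rho',\sigma'$ in the same way. Then $X_1=I$, $X_{\sqrt x}=\rho^{1/2}\sigma^{-1/2}$, and
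\begin{equation}
X_{x\phi}\,\sigma=\rho X_\phi,\qquad
\Vert X_\phi\sigma^{1/2}\Vert_2^2=Q_{\phi^2}(\rho\Vert\sigma),\qquad
\Vert\rho^{1/2}X_\phi\Vert_2^2=Q_{x\phi^2}(\rho\Vert\sigma).
\label{eq:X}
\end{equation}
Here the notation $Q$ is used for arbitrary functions, and $Q_1=Q_x=1$. For $s\in[0,1]$, set
\begin{equation}
\chi_s(\rho\Vert\sigma)\equiv\sum_{r,q}\frac{(r-q)^2}{(1-s)r+sq}\Tr\{P_r\Pi_q\},\qquad
\ell_s\equiv\chi_s(\rho\Vert\sigma)-\chi_s(\rho'\Vert\sigma').
\label{eq:chi}
\end{equation}
By \eqref{eq:rep}, $\cL_f=\int d\mu(s)\,\ell_s$.

We will use $|k_s|\leq y\leq\sqrt M\,w_M$, together with the usual integral formula for the square root in the form
\begin{equation}
\sqrt x=1+\frac1\pi\int_0^1ds\,\sqrt{\frac{s}{1-s}}\;k_s(x).
\label{eq:sqrt}
\end{equation}
For a real measure $\nu$, write $\nu(\phi)=\int\phi\,d\nu$ and $H_\nu(t)=\int d\nu(x)/(x+t)$. If $t=s/(1-s)$ with $0<s<1$, then $k_s(x)=(1+t)-(1+t)^2/(x+t)$. Hence, when $\nu(1)=0$ and $\int(1+x)\,d|\nu|<\infty$,
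\begin{equation}
\nu(k_s)=-(1+t)^2H_\nu(t),\qquad\nu(\sqrt x)=-\frac1\pi\int_0^\infty dt\,\sqrt t\,H_\nu(t).
\label{eq:stieltjes}
\end{equation}

Pairs without a domination assumption call for a variant of \eqref{eq:A}:
\begin{equation}
A^*_\mu(\delta)\equiv\inf_{a,\psi}\left\{\sqrt\delta\,\Vert\psi\Vert_{L^2(\mu)}+\sup_{x>0}\frac{\big|\sqrt x-a-\int d\mu(s)\,\psi(s)\sqrt s\,k_s(x)\big|}{1+x}\right\}.
\label{eq:Astar}
\end{equation}
Taking $a=\psi=0$ shows that $A_\mu(\delta,M)\leq1$ and $A^*_\mu(\delta)\leq1/2$. Since $1+x\leq2\sqrt M\,w_M(x)$, we also have
\begin{equation}
A_\mu(\delta,M)\leq2\sqrt M\,A^*_\mu(\delta).
\label{eq:compare}
\end{equation}

\begin{lemma}
\label{lem:dual}
Let $\delta>0$, and let $(A,w,\theta)$ be either $(A_\mu(\delta,M),w_M,1)$ or $(A^*_\mu(\delta),1+x,\sqrt s)$. There is a finitely supported real measure $\nu$ on $(0,\infty)$ with $\nu(\sqrt x)\geq A/2$ and
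\begin{equation}
\nu(1)=0,\qquad\int w\,d|\nu|\leq1,\qquad\int d\mu(s)\,\theta(s)^2\nu(k_s)^2\leq\delta.
\label{eq:adm}
\end{equation}
In the first case, every real measure satisfying \eqref{eq:adm} has $|\nu(\sqrt x)|\leq A$.
\end{lemma}

\begin{pf}
The last claim follows by integrating the approximation error against $\nu$ and using Fubini's theorem and Cauchy--Schwarz. For the first claim we may assume $A>0$. For a finite set $Y\subset(0,\infty)$ containing $1$, define a seminorm on $\mathbb R^Y$ by
\begin{equation}
p_Y(\phi)\equiv\inf_{a,\psi}\left\{\sqrt\delta\,\Vert\psi\Vert_{L^2(\mu)}+\max_{x\in Y}\frac{|\phi(x)-a-\int d\mu(s)\,\psi(s)\theta(s)k_s(x)|}{w(x)}\right\}.
\end{equation}
For $\phi=\sqrt x$, the pairs $(a,\psi)$ at which the braces are at most $A/2$ form a closed convex subset of $\mathbb R\oplus L^2(\mu)$. It is bounded because $k_s(1)=0$, so it is weakly compact. These subsets decrease as $Y$ grows. If none were empty, they would have a common point, giving $A\leq A/2$. Thus $p_Y(\sqrt x)\geq A/2$ for some $Y$. The Hahn--Banach theorem gives a linear functional $\nu$ with $|\nu(\phi)|\leq p_Y(\phi)$ and $\nu(\sqrt x)=p_Y(\sqrt x)$. Testing on constants, on functions with $|\phi|\leq w$, and on $\int d\mu\,\psi\theta k_s$ gives \eqref{eq:adm}.
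\end{pf}

\section{General recovery bounds for quasi-entropies}
\label{sec:upper}

The first lemma is a form of the resolvent identity in \cite[Lemma~2.1]{CV17}.

\begin{lemma}
\label{lem:gap}
With $Z=X_{k_s}$ and $Z'=X'_{k_s}$,
\begin{equation}
\ell_s=(1-s)\big\Vert\rho^{1/2}(ZV^\dag-V^\dag Z')\big\Vert_2^2+s\big\Vert(VZ-Z'V)\sigma^{1/2}\big\Vert_2^2.
\label{eq:gap}
\end{equation}
\end{lemma}

\begin{pf}
Expand the squares. By \eqref{eq:X}, the terms containing only $Z$ sum to $\chi_s(\rho\Vert\sigma)$, and those containing only $Z'$ sum to $\chi_s(\rho'\Vert\sigma')$. Since $(1-s)\rho Z+sZ\sigma=\rho-\sigma$, the cross terms sum to
$-2\operatorname{Re}\Tr\{(\rho-\sigma)V^\dag Z'V\}=-2\chi_s(\rho'\Vert\sigma')$.
\end{pf}

\begin{pf}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
Consider the linear map
\begin{equation}
D(\phi)\equiv\rho^{1/2}\big(X_\phi-V^\dag X'_\phi V\big)\sigma^{1/2}.
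\end{equation}
Put $B_0=V\rho^{1/2}$ and $B_1=\rho'^{1/2}\sigma'^{-1/2}V\sigma^{1/2}$. Then $B_0^\dag B_0=\rho$, $B_1^\dag B_1=\cP(\rho')$, and $B_0^\dag(B_0-B_1)=D(\sqrt x)$. Therefore
\begin{equation}
\cP(\rho')-\rho=(B_0-B_1)^\dag(B_0-B_1)-D(\sqrt x)-D(\sqrt x)^\dag.
\end{equation}
The left side has trace zero, so the positive term on the right has trace at most $2\Vert D(\sqrt x)\Vert_1$. It follows that
\begin{equation}
\eP\leq4\Vert D(\sqrt x)\Vert_1.
\label{eq:petzD}
\end{equation}

Next, $D(1)=0$. By H\"older's inequality, $\Vert D(k_s)\Vert_1$ is bounded by each of the two Hilbert--Schmidt norms in \eqref{eq:gap}, and so it is at most $\sqrt{\ell_s}$.

Finally, suppose that $|\phi|\leq w_M$, and split $\phi=\phi_++\phi_-$ into its parts on $[1,\infty)$ and $(0,1)$. Then $\phi_+^2\leq x+x^2/M$ and $x\phi_-^2\leq1+1/(Mx)$. The domination assumption gives $Q_{x^2}=\Tr\{\rho^2\sigma^{-1}\}\leq M$ and $Q_{1/x}=\Tr\{\sigma^2\rho^{-1}\}\leq M$. By \eqref{eq:X},
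\begin{equation}
\Vert X_{\phi_+}\sigma^{1/2}\Vert_2\leq\sqrt2,\qquad\Vert\rho^{1/2}X_{\phi_-}\Vert_2\leq\sqrt2.
\end{equation}
The same holds with primes, because channels preserve domination. Applying H\"older's inequality to the four resulting terms gives $\Vert D(\phi)\Vert_1\leq4\sqrt2$.

Now write $\sqrt x=a+\int d\mu\,\psi k_s+\phi$. If $\cL_f\leq\delta$, then these estimates and Cauchy--Schwarz give
\begin{equation}
\Vert D(\sqrt x)\Vert_1\leq\sqrt\delta\,\Vert\psi\Vert_{L^2(\mu)}+4\sqrt2\,\sup_x\frac{|\phi(x)|}{w_M(x)}.
\end{equation}
Take the infimum and use \eqref{eq:petzD}, noting that $16\sqrt2<23$.
\end{pf}

For unrestricted pairs I use a recovery channel that depends on both states.

\begin{lemma}
\label{lem:all}
For every operator convex $f$ and every $\delta>0$, we have $R_f(\delta)^2\leq32A^*_\mu(\delta)$.
\end{lemma}

\begin{pf}
Suppose that $\cL_f\leq\delta$, and define
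\begin{equation}
G(\phi)\equiv\cN(X_\phi\sigma)-X'_\phi\sigma'=\Tr_E\{(VX_\phi-X'_\phi V)\sigma V^\dag\}.
\end{equation}
Then $G(1)=0$, and Lemma~\ref{lem:gap} gives $\sqrt s\,\Vert G(k_s)\Vert_1\leq\sqrt{\ell_s}$. If $\phi=(1+x)\phi_0$ with $|\phi_0|\leq1$, then $X_\phi\sigma=X_{\phi_0}\sigma+\rho X_{\phi_0}$ has trace norm at most $2$ by \eqref{eq:X}. The same holds with primes, so $\Vert G(\phi)\Vert_1\leq4$. Decomposing $\sqrt x$ as in \eqref{eq:Astar}, we obtain
\begin{equation}
\eta\equiv\big\Vert\cN(\rho^{1/2}\sigma^{1/2})-\rho'^{1/2}\sigma'^{1/2}\big\Vert_1=\Vert G(\sqrt x)\Vert_1\leq4A^*_\mu(\delta).
\end{equation}

Let $|\varphi^\rho\rangle=(\rho^{1/2}\otimes I)\sum_i|i\rangle|i\rangle$ be the canonical purification on $S\hat S$, and use the same notation for the other three states. With an additional qubit, form
\begin{equation}
|\Psi\rangle=\frac{|0\rangle V|\varphi^\rho\rangle+|1\rangle V|\varphi^\sigma\rangle}{\sqrt2},\qquad
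|\Psi'\rangle=\frac{|0\rangle|\varphi^{\rho'}\rangle+|1\rangle|\varphi^{\sigma'}\rangle}{\sqrt2}.
\end{equation}
Their marginals on the qubit and $S'$ have equal diagonal blocks, and their difference has trace norm $\eta$. The root fidelity of these marginals is therefore at least $1-\eta/2$ \cite{FG}. After enlarging $E$ if necessary, Uhlmann's theorem \cite{U76} gives an isometry $W:\hat S'\to E\hat S$ with $\Vert W|\Psi'\rangle-|\Psi\rangle\Vert^2\leq\eta$. Hence $\Vert W|\varphi^{\rho'}\rangle-V|\varphi^\rho\rangle\Vert^2\leq2\eta$, and likewise for $\sigma$.

The marginal of $V|\varphi^\rho\rangle$ on $\hat S$ is $\rho^T$, and that of $|\varphi^{\rho'}\rangle$ on $\hat S'$ is $\rho'^T$. The map $\cR(\cdot)=[\Tr_E\{W(\cdot)^TW^\dag\}]^T$ is a channel, with Stinespring isometry $\overline W$. It recovers both states to within $2\sqrt{2\eta}$ in trace norm.
\end{pf}

\section{A converse from quasi-free states}
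\label{sec:lower}

I first recall some standard facts about fermions \cite{BR}. Let $b_1,\dots,b_{n+1}$ be Jordan--Wigner annihilation operators on $n+1$ qubits, ordered so that the first $n$ generate all operators on the first $n$ qubits. For a real vector $u$, the operator $b(u)=\sum_ju_jb_j$ has norm $|u|$, and $[b(u)+b(u)^\dag]^2=|u|^2I$. A real symmetric matrix $0\leq\Gamma\leq I$, with eigenvalues $\lambda_k$ and real orthonormal eigenvectors $u_k$, defines the quasi-free state
\begin{equation}
\omega=\prod_k\big[\lambda_k\,b(u_k)^\dag b(u_k)+(1-\lambda_k)\,b(u_k)b(u_k)^\dag\big].
\end{equation}
It satisfies $\Tr\{\omega\,b(u)^\dag b(v)\}=u^T\Gamma v$ and $\Tr\{\omega\,b(u)b(v)\}=0$. By Wick's theorem, tracing out the last qubit leaves the quasi-free state $\omega'$ of the leading $n\times n$ block $\Gamma'$. If $0<\Gamma<I$, then for real $z$,
\begin{equation}
\omega^{-z}b(u)\omega^z=b(\Lambda^zu),\qquad\omega^{-z}b(u)^\dag\omega^z=b(\Lambda^{-z}u)^\dag,\qquad\Lambda\equiv\Gamma(I-\Gamma)^{-1}.
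\label{eq:modular}
\end{equation}

Fix $x_1,\dots,x_n>0$, a number $\lambda\in[0,1]$, and orthogonal vectors $\beta,v\in\mathbb R^n$. Vectors in $\mathbb R^n$ are extended by a zero coordinate when needed. Define
\begin{equation}
\Gamma'=\diag\Big(\frac{x_j}{1+x_j}\Big),\qquad
L=\begin{pmatrix}I_n&\beta\end{pmatrix},\qquad
\Gamma=\lambda I+L^T(\Gamma'-\lambda I)L,\qquad
e=\begin{pmatrix}-\beta\\1\end{pmatrix}.
\label{eq:Gamma}
\end{equation}
The leading block of $\Gamma$ is $\Gamma'$, and $\Gamma e=\lambda e$. Put $K_s=(1-s)\Gamma+s(I-\Gamma)$, define $K_s'$ from $\Gamma'$ in the same way, and let
\begin{equation}
g_s\equiv v^T(2\Gamma-I)^2K_s^{-1}v-v^T(2\Gamma'-I)^2K_s'^{-1}v.
\end{equation}

\begin{lemma}
\label{lem:schur}
If $K_s>0$, then
\begin{equation}
g_s=\big[(1-s)\lambda+s(1-\lambda)\big]^2\Big[\sum_j\beta_jv_jk_s(x_j)\Big]^2\,(K_s^{-1})_{n+1,n+1}.
\end{equation}
\end{lemma}

\begin{pf}
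The vector $z_j=k_s(x_j)v_j$ solves $K_s'z=(2\Gamma'-I)v$. Thus $d=(2\Gamma-I)v-K_sz$ vanishes in its first $n$ coordinates, and expansion gives $d^TK_s^{-1}d=g_s$. The last coordinate of $d$ is $e^Td$. Since $\Gamma e=\lambda e$ and $e^Tv=0$, it equals $[(1-s)\lambda+s(1-\lambda)]\,\beta^Tz$.
\end{pf}

\begin{pf}[Proof of the lower bound in Theorem~\ref{thm:sharp}]
Apply Lemma~\ref{lem:dual} to $A_{\bar\mu}(\delta,M)$, and let the resulting measure $\nu$ have masses $\nu_j$ at the points $x_j$. Write $y_j=y(x_j)$ and $w_j=w_M(x_j)$. In \eqref{eq:Gamma}, choose
\begin{equation}
\lambda=\frac12,\qquad
\beta_j=\frac{\sgn\nu_j}{4}\sqrt{\frac{|\nu_j|w_j}{y_j}},\qquad
v_j=\frac1{32}\sqrt{\frac{|\nu_j|y_j}{w_j}}.
\end{equation}
By \eqref{eq:adm}, $\beta$ and $v$ are orthogonal, and
\begin{equation}
\beta_jv_j=\frac{\nu_j}{128},\qquad\sum_jy_j\beta_j^2\leq\frac1{16},\qquad\sum_j\Big(1+\frac{y_j}M\Big)v_j^2\leq\frac1{32^2}.
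\label{eq:sizes}
\end{equation}

\emph{The covariance matrix.} Let $\Gamma_0=\Gamma'\oplus\frac12$. The difference $\Gamma-\Gamma_0$ has off-diagonal column $(\Gamma'-\frac12I)\beta$ and corner entry $\beta^T(\Gamma'-\frac12I)\beta$. The $j$th diagonal entries of $\Gamma'^{-1}$ and $(I-\Gamma')^{-1}$ are at most $2y_j$. By \eqref{eq:sizes}, conjugating $\Gamma-\Gamma_0$ by either $\Gamma_0^{-1/2}$ or $(I-\Gamma_0)^{-1/2}$ gives a matrix of norm at most $\frac14+\frac1{16}$. Consequently,
\begin{equation}
\Gamma\geq\tfrac12\Gamma_0,\qquad I-\Gamma\geq\tfrac12(I-\Gamma_0).
\label{eq:Gbounds}
\end{equation}
In particular, $0<\Gamma<I$ and $(K_s^{-1})_{n+1,n+1}\leq4$. Lemma~\ref{lem:schur} now gives
\begin{equation}
g_s\leq128^{-2}\,\nu(k_s)^2\qquad(0\leq s\leq1).
\label{eq:gs}
\end{equation}

\emph{The states.} Let $\gamma=b(v)+b(v)^\dag$ and $\kappa=\sqrt{1-|v|^2}$. Let $(p_1,p_2)$ be $(\frac59,\frac49)$ or $(\frac49,\frac59)$, to be chosen at the end. Add one more qubit and set
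\begin{equation}
U=\begin{pmatrix}\kappa I&-\gamma\\\gamma&\kappa I\end{pmatrix},\qquad
\rho=U\begin{pmatrix}p_1\omega&0\\0&p_2\omega\end{pmatrix}U^\dag,\qquad
\sigma=\begin{pmatrix}p_2\omega&0\\0&p_1\omega\end{pmatrix}.
\label{eq:states}
\end{equation}
The operator $U$ is unitary. Let $\cN$ trace out the last of the $n+1$ fermionic qubits. Since $U$ does not act on that qubit, $\rho'$ and $\sigma'$ are given by \eqref{eq:states} with $\omega'$ in place of $\omega$.

From \eqref{eq:modular}, \eqref{eq:sizes}, and \eqref{eq:Gbounds},
\begin{equation}
\Vert\omega^{-1/2}\gamma\omega^{1/2}\Vert_\infty\leq\sqrt{v^T(I-\Gamma)^{-1}v}+\sqrt{v^T\Gamma^{-1}v}\leq4\Big(\sum_jy_jv_j^2\Big)^{1/2}\leq\frac{\sqrt M}8.
\end{equation}
Thus $U(I\otimes\omega)U^\dag$ and $U^\dag(I\otimes\omega)U$ are both at most $(1+\sqrt M/8)^2\,I\otimes\omega$. Since $\frac54(1+\sqrt M/8)^2\leq M$ for $M\geq2$, we get $\sigma/M\leq\rho\leq M\sigma$.

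\emph{The loss.} Evaluate \eqref{eq:chi} using the occupation basis of the eigenmodes $u_k$. The overlaps between eigenvectors of $\sigma$ and of $\rho$ are the matrix entries of $U$. The diagonal blocks of $U$ contribute a number depending only on $s,\kappa,p_1,p_2$, which is the same before and after the channel.

Each off-diagonal block connects an eigenvector of $\rho$ and an eigenvector of $\sigma$ that carry the same factor $p_i$. The entries of $\gamma$ vanish unless the two occupation patterns differ in exactly one mode $k$, in which case their squared modulus is $(u_k^Tv)^2$. The summand in \eqref{eq:chi} is homogeneous of degree one in $(r,q)$. After summing over the other modes and using $p_1+p_2=1$, we are left with the pairs $(r,q)=(\lambda_k,1-\lambda_k)$ and $(1-\lambda_k,\lambda_k)$. The off-diagonal blocks therefore contribute
\begin{equation}
v^T(2\Gamma-I)^2\big(K_s^{-1}+K_{1-s}^{-1}\big)v.
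\end{equation}
The same calculation applies to the output. Hence $\ell_s=g_s+g_{1-s}$, and \eqref{eq:gs} and \eqref{eq:adm} give
\begin{equation}
\cL_f=2\int d\bar\mu(s)\,g_s\leq\delta.
\end{equation}

\emph{The recovery error.} The lower left block of $\rho$ is $\kappa(p_1\gamma\omega-p_2\omega\gamma)$. The Petz channel acts as the identity on the added qubit, so the corresponding block of $\cP(\rho')$ is
\begin{equation}
\kappa\,\omega^{1/2}\big[p_1\,\omega'^{-1/2}\gamma\omega'^{1/2}-p_2\,\omega'^{1/2}\gamma\omega'^{-1/2}\big]\omega^{1/2}.
\label{eq:block}
\end{equation}
Take the trace of both blocks against $b(e)$. Because $\Gamma e=e/2$, this operator commutes with $\omega$, and $\Tr\{\omega b_j^\dag b(e)\}=-\beta_j/2$ for $j\leq n$. The block of $\rho$ gives zero, since $\beta^Tv=0$. Applying \eqref{eq:modular} to $\omega'$, we find that \eqref{eq:block} gives
\begin{equation}
-\frac\kappa2\sum_j\beta_jv_j\big(p_1x_j^{-1/2}-p_2x_j^{1/2}\big)=-\frac\kappa{256}\big[p_1\nu(1/\sqrt x)-p_2\nu(\sqrt x)\big].
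\end{equation}
Let $E_1$ and $E_2$ be the values of the last bracket for the two choices of $(p_1,p_2)$. Then $\frac49E_1-\frac59E_2=\nu(\sqrt x)/9$, so one of them has modulus at least $\nu(\sqrt x)/9$. Make that choice. Since $\kappa\geq1/2$ and $\Vert b(e)\Vert_\infty\leq2$,
\begin{equation}
\eP\geq\frac{\nu(\sqrt x)}{9216}\geq10^{-5}A_{\bar\mu}(\delta,M),
\end{equation}
as claimed.
\end{pf}

\section{Application to Holevo's fidelity and other examples}
\label{sec:rates}

By Theorem~\ref{thm:sharp}, it remains to bound $A_\mu$ from above and $A_{\bar\mu}$ from below. The next lemma supplies test measures for the lower bounds.

\begin{lemma}
\label{lem:test}
Let $h$ be analytic on $\operatorname{Re}z>0$ and continuous on $\{\operatorname{Re}z\geq0\}\setminus\{0\}$. Suppose that $|h|\leq1$, that $h\geq0$ on $(0,\infty)$, and that $h\not\equiv0$. Then there is a real measure $\nu_h$ on $(0,\infty)$ with
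\begin{equation}
H_{\nu_h}(t)=\frac{t^2\,h(\sqrt t)}{(1+\sqrt t)^{10}},\qquad\int y\,d|\nu_h|<\infty,\qquad\nu_h(1)=\nu_h(k_0)=\nu_h(k_1)=0,\qquad\nu_h(\sqrt x)\neq0.
\end{equation}
\end{lemma}

\begin{pf}
The function $H(t)=t^2h(\sqrt t)/(1+\sqrt t)^{10}$ is analytic off $(-\infty,0]$ and satisfies $|H(t)|\leq|t|^2/(1+|t|)^5$. Cauchy's formula on a keyhole contour gives $H=H_{\nu_h}$, where $d\nu_h(x)=-\pi^{-1}\operatorname{Im}H(-x+i0)\,dx$. The bound on $H$ makes $y$ integrable. It also shows, in turn, that $\nu_h(1)=\lim_{t\to\infty}tH(t)$, $\nu_h(x)=-\lim_{t\to\infty}t^2H(t)$, and $\nu_h(1/x)=H(0+)$ all vanish. This covers $k_0=1-1/x$ and $k_1=x-1$. Finally, $\nu_h(\sqrt x)<0$ by \eqref{eq:stieltjes}.
\end{pf}

In the rest of this section, $c$ and $C$ denote positive constants that depend only on $f$.

\medskip
\begin{pf}[Proof of Corollary~\ref{cor:rates}(i)]
The measure of $-x^\alpha$ is $d\mu(s)=\frac{\sin(\alpha\pi)}\pi s^\alpha(1-s)^{1-\alpha}ds$. Set
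\begin{equation}
\tau=\min\big\{1/M,\ (\delta/M)^{1/(2-\alpha)}\big\},
\end{equation}
so that the claimed rate is $\sqrt{M\tau}$.

For the upper bound we may assume that $\delta=M\tau^{2-\alpha}$, since otherwise $A_\mu\leq1$ suffices. Truncate \eqref{eq:sqrt} to $s\leq1-\tau$. The remainder is at most $C\sqrt\tau\,y\leq C\sqrt{M\tau}\,w_M$ in modulus, and the corresponding $\psi$ satisfies
\begin{equation}
\Vert\psi\Vert_{L^2(\mu)}^2\leq C\int_0^{1-\tau}ds\,s^{1-\alpha}(1-s)^{\alpha-2}\leq C\tau^{\alpha-1}.
\end{equation}
Thus $A_\mu(\delta,M)\leq C\sqrt{M\tau}$.

For the lower bound, let $\nu$ have mass $\sqrt M\tau$ at $2/\tau$ and mass $-\sqrt M\tau$ at $1/\tau$. Then $\nu(1)=0$, $\int w_M\,d|\nu|\leq C$, and $\nu(\sqrt x)=(\sqrt2-1)\sqrt{M\tau}$. By \eqref{eq:stieltjes},
\begin{equation}
|\nu(k_s)|\leq\sqrt M\min\{1,\tau^2/(1-s)^2\}.
\end{equation}
Since $\alpha\geq1/2$, we have $d\bar\mu(s)\leq C(1-s)^{1-\alpha}ds$. Hence $\int d\bar\mu\,\nu(k_s)^2\leq CM\tau^{2-\alpha}\leq C\delta$. Lemma~\ref{lem:dual}, applied to a constant multiple of $\nu$, gives $A_{\bar\mu}(\delta,M)\geq c\sqrt{M\tau}$.
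\end{pf}

The logarithm in part (ii) reflects Bernstein's rate $1/n$ for approximating $|x|$ by polynomials of degree $n$ \cite{Achieser}.

\medskip
\begin{pf}[Proof of Corollary~\ref{cor:rates}(ii)]
Let $\nu$ be the measure given by Lemma~\ref{lem:dual} for $A_\mu(\delta,M)$. Its total variation is at most one. By \eqref{eq:stieltjes} and the hypothesis on $\mu$, there are $t_0>0$ and an interval $J\subset[3t_0/4,5t_0/4]$, depending only on $f$, such that $\int_Jdt\,H_\nu(t)^2\leq C\delta$. On the disc $|t-t_0|<t_0/2$, the function $H_\nu$ is analytic and bounded by $2/t_0$. Its derivative is therefore bounded on $J$, so $|H_\nu|\leq C\delta^{1/3}$ there. The two-constants theorem \cite{Ransford} gives $|H_\nu(t)|\leq C\delta^c$ for $|t-t_0|\leq t_0/4$. With $u=t_0/(x+t_0)$, Cauchy's estimates yield
\begin{equation}
|\nu(u^k)|\leq C4^k\delta^c\qquad(k\geq0).
\label{eq:moments}
\end{equation}

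Now $u\sqrt x=\sqrt{t_0u(1-u)}$, and this is a Lipschitz function of $\vartheta$ when $u=(1-\cos\vartheta)/2$. Jackson's theorem \cite{Achieser} gives a polynomial $p_n$ of degree at most $n$ that approximates it to within $C/n$ for $u\in[0,1]$. By subtracting a constant we may assume $p_n(0)=0$. The coefficients of $p_n$ are at most $C^n$ in modulus, because $p_n$ is bounded by $C$ on $[0,1]$. Also,
\begin{equation}
|\sqrt x-p_n(u)/u|\leq\frac C{nu}\leq\frac{C\sqrt M}n\,w_M(x).
\end{equation}
Together with \eqref{eq:moments}, this gives $\nu(\sqrt x)\leq C\sqrt M/n+C^n\delta^c$. Take $n$ to be the integer part of a sufficiently small multiple of $\ln(1/\delta)$, and use $A_\mu\leq1$ if that integer is zero. This proves the upper bound.

For the lower bound, let $t_*$ be the maximum of $s/(1-s)$ on $\supp\bar\mu$, and put $T=\max\{M,t_*\ln^2(1/\delta)\}$. Take $h(z)=e^{-1/z}$ in Lemma~\ref{lem:test}, and now let $\nu$ be $\sqrt M/T$ times the image of $\nu_h$ under $x\mapsto Tx$. Since $w_M(Tx)\leq2Ty(x)/\sqrt M$, we have $\int w_M\,d|\nu|\leq C$. On $\supp\bar\mu$, \eqref{eq:stieltjes} gives $|\nu(k_s)|\leq Ce^{-\sqrt{T/t_*}}\leq C\delta$. Finally, $|\nu(\sqrt x)|=\sqrt{M/T}\,|\nu_h(\sqrt x)|$. Lemma~\ref{lem:dual} gives $A_{\bar\mu}(\delta,M)\geq c\sqrt{M/T}$.
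\end{pf}

\section{The M\"untz criterion}
\label{sec:muntz}

Holevo's fidelity lets us pass from the Petz channel to arbitrary recovery channels. One of the inequalities in \cite{Holevo} reads $\Vert\sqrt{\zeta_1}-\sqrt{\zeta_2}\Vert_2^2\leq\Vert\zeta_1-\zeta_2\Vert_1$ for density operators $\zeta_1,\zeta_2$. Combining it with data processing under the best recovery channel $\cR$, we obtain
\begin{equation}
\cL_H\leq\sqrt{F_H}(\cR(\rho'),\cR(\sigma'))-\sqrt{F_H}(\rho,\sigma)\leq2\sqrt\varepsilon.
\label{eq:necessary}
\end{equation}

\begin{pf}[Proof of Theorem~\ref{thm:muntz}]
Under the substitution $z_s=\sqrt{s/(1-s)}$, we have $\sqrt{s(1-s)}=z_s/(1+z_s^2)$. Recall Blaschke's theorem: the zeros of a non-zero bounded analytic function on the right half-plane satisfy $\sum\operatorname{Re}z/(1+|z|^2)<\infty$.

Suppose that (c) holds. Consider the Banach space of real continuous functions $\phi$ on $[0,\infty)$ with $\phi(x)/(1+x)\to0$ at infinity, normed by $\sup_x|\phi(x)|/(1+x)$. Its dual consists of the real measures with $\int(1+x)\,d|\nu|<\infty$. Let such a $\nu$ annihilate the constants and all functions $\int d\mu\,\psi\sqrt s\,k_s$ with $\psi$ bounded and zero near $0$ and $1$. By continuity and \eqref{eq:stieltjes}, $H_\nu(z_s^2)=0$ for every $s\in\supp\mu\cap(0,1)$.

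Write $\nu=\nu_+-\nu_-$ with $\nu_\pm\geq0$. The functions
\begin{equation}
\Phi_\pm(z)=zH_{\nu_\pm}(z^2)=\int\frac{d\nu_\pm(x)}{z+x/z}
\end{equation}
have non-negative real part on the right half-plane. Thus $(1+\Phi_+)^{-1}-(1+\Phi_-)^{-1}$ is bounded and analytic there, and it vanishes at all these points $z_s$. By (c) and Blaschke's theorem, it vanishes identically. Hence $H_\nu=0$, and $\nu(\sqrt x)=0$ by \eqref{eq:stieltjes}.

By the Hahn--Banach theorem, the second term in \eqref{eq:Astar} can therefore be made arbitrarily small by a choice of $(a,\psi)$ that does not depend on $\delta$. So $A^*_\mu(\delta)\to0$. Lemma~\ref{lem:all} gives (a), while \eqref{eq:compare} and Theorem~\ref{thm:sharp} give (b) for every $M\geq2$.

Now suppose that (c) fails. Then it also fails for $\bar\mu$, and the product
\begin{equation}
h(z)=\prod_{s\in\supp\bar\mu\cap(0,1)}\Big(\frac{z-z_s}{z+z_s}\Big)^2
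\end{equation}
converges locally uniformly on $\{\operatorname{Re}z\geq0\}\setminus\{0\}$. Indeed, each factor differs from one by at most $4|z|z_s/(|z|^2+z_s^2)$. An empty product is understood to be one. This function satisfies the hypotheses of Lemma~\ref{lem:test}, and $\nu_h(k_s)=0$ for every $s\in\supp\bar\mu$. Lemma~\ref{lem:dual} gives
\begin{equation}
A_{\bar\mu}(\delta,2)\geq\frac{|\nu_h(\sqrt x)|}{\int w_2\,d|\nu_h|}>0\qquad\text{for all }\delta>0.
\end{equation}
For each $\delta>0$, the construction in Section~\ref{sec:lower} now gives a pair with $\sigma/2\leq\rho\leq2\sigma$ and a one-qubit partial trace such that $\cL_f\leq\delta$, while $\eP$ is bounded below independently of $\delta$. Thus (b) fails for every $M\geq2$. By \eqref{eq:cubic}, $\cL_H$ is also bounded below for these pairs, and by \eqref{eq:necessary}, so is $\varepsilon$. This proves the last assertion of the theorem and shows that (a) fails.
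\end{pf}

\appendix

Theorem~\ref{thm:sharp} concerns the Petz channel on mutually dominated states, and I have not determined $P_f$ for a general non-symmetric $f$. This appendix treats the best recovery channel on unrestricted pairs, without a symmetry assumption. The result is less precise: the rate is determined only up to fixed powers.

Call $Q_f$ \emph{bounded} if $\int d\mu(s)/[s(1-s)]<\infty$. Examples are $f(x)=-x^\alpha$ for $0<\alpha<1$ and the functions in Corollary~\ref{cor:rates}(ii).

\begin{theorem}
\label{thm:bounded}
There is an absolute constant $c>0$ such that, for every bounded quasi-entropy $Q_f$ and every $\delta>0$,
\begin{equation}
c\,A^*_\mu(\delta)^6\leq R_f(\delta)\leq\sqrt{32A^*_\mu(\delta)}.
\end{equation}
In particular, $R_f(\delta)$ is bounded by a multiple of some positive power of $\delta$ if and only if $A^*_\mu(\delta)$ is.
\end{theorem}

\begin{pf}
The upper bound is Lemma~\ref{lem:all}. For the lower bound it is convenient to use singular states. For $0<s<1$, the function
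\begin{equation}
\frac{(r-q)^2}{(1-s)r+sq}=\frac r{1-s}+\frac qs-\frac1{s(1-s)}\,\frac{rq}{(1-s)r+sq}
\label{eq:harmonic}
\end{equation}
extends continuously to $[0,1]^2$, so it is a uniform limit of polynomials there. Hence $\chi_s$ extends continuously to all pairs of density operators and is at most $1/[s(1-s)]$. By dominated convergence, $\cL_f$ and $\cL_H$ extend continuously as well.

Let $\nu$ be the measure given by Lemma~\ref{lem:dual} for $A\equiv A^*_\mu(\delta)$, which we may assume is positive. In \eqref{eq:Gamma}, choose $\lambda=0$, $v_j=\sqrt{|\nu_j|}$, and $\beta_j=\frac12\sgn(\nu_j)\sqrt{|\nu_j|}$. Then $\beta^Tv=0$, $|v|\leq1$, and $|e|^2\leq5/4$. Clearly $\Gamma\geq0$. The Schur complement of $I-\Gamma'$ in $I-\Gamma$ is $1-\sum_jx_j\beta_j^2\geq3/4$, so $\Gamma<I$. From $K_s\geq s(I-\Gamma)$, $K_se=se$, and Cauchy--Schwarz,
\begin{equation}
\frac4{5s}\leq\frac1{e^TK_se}\leq(K_s^{-1})_{n+1,n+1}\leq\frac4{3s}.
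\end{equation}
Lemma~\ref{lem:schur} therefore gives
\begin{equation}
\tfrac15\,s\,\nu(k_s)^2\leq g_s\leq\tfrac13\,s\,\nu(k_s)^2\qquad(0<s<1).
\label{eq:twosided}
\end{equation}

Add a qutrit and define an isometry $B$ and two states by
\begin{equation}
B=|1\rangle\otimes b(v)+|2\rangle\otimes b(v)^\dag+\sqrt{1-|v|^2}\,|3\rangle\otimes I,\qquad
\rho=B\omega B^\dag,\qquad\sigma=|1\rangle\langle1|\otimes\omega.
\end{equation}
Again let $\cN$ trace out the last fermionic qubit, which replaces $\omega$ by $\omega'$. The overlaps between eigenvectors of $\sigma$ and of $\rho$ with non-zero eigenvalues are matrix entries of $b(v)$. Summing over occupation patterns as in Section~\ref{sec:lower}, we find
\begin{equation}
\sum_{r,q>0}\frac{rq}{(1-s)r+sq}\Tr\{P_r\Pi_q\}=v^T\Gamma(I-\Gamma)K_s^{-1}v,
\end{equation}
and likewise for the output. Since $v^T\Gamma v=v^T\Gamma'v$, identity \eqref{eq:harmonic} shows that $\ell_s=g_s$. Thus \eqref{eq:twosided} gives
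\begin{equation}
\cL_f\leq\frac\delta3,\qquad\cL_H\geq\frac1{5\pi}\int_0^1ds\,s^{3/2}(1-s)^{1/2}\nu(k_s)^2.
\end{equation}

Integrate \eqref{eq:sqrt} against $\nu$, and split the integral at $s=1-\tau$, where $0<\tau\leq1/2$. Use Cauchy--Schwarz on the first part and $|\nu(k_s)|\leq2$ on the second. With an absolute constant $C$, this gives
\begin{equation}
\frac A2\leq\nu(\sqrt x)\leq C\tau^{-1/4}\sqrt{\cL_H}+C\sqrt\tau.
\end{equation}
Taking $\tau$ to be a small absolute multiple of $A^2$ yields $\cL_H\geq c'A^3$, with $c'>0$ absolute. By continuity, there are nearby positive definite states with $\cL_f\leq\delta$ and $\cL_H\geq c'A^3/2$. For these states, \eqref{eq:necessary} gives $\varepsilon\geq c'^2A^6/16$.
\end{pf}

\end{document}
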